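# What Can Transformers Memorize with Varying Depth and Width? A Max-Flow Law for Sequence Learning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every finite set of token sequences, how deep and how wide a transformer must be to fit arbitrary real targets on it. The answer is a flow condition. Each sequence must be routed through a pair of symbols that it contains, and then stored in the embedding of one of them or in the shared weights. With $L$ layers, $m$ heads and width $d$, a pair carries about $(m+1)^{2L}$ sequences, an embedding holds about $d$, and the shared weights hold about $md^2$. For softmax transformers, with or without MLPs, this condition is necessary and sufficient up to an additive constant in depth and a factor $O(L)$ in width. It gives the optimal depth, up to an additive constant, for memorizing $n$-gram tables, multi-hop reasoning over stored facts, and labeling templates. For ReLU attention we prove a corresponding depth law for binary labels, and show that at every depth $L\ge2$ one more layer can raise the best accuracy from chance to $100\%$, whatever the width.

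## 1 Introduction

Transformers (Vaswani et al., 2017) are built by stacking attention layers, and a basic question is what each added layer contributes. Chen and Zou (2024) studied this question through four tasks. They showed that one attention layer can memorize, that in-context retrieval and template matching need two, and that three suffice for the combination of the latter two. Their lower bounds hold at every width, and they proposed such depth thresholds as an explanation of emergent abilities.

However, their lower bounds stop at one layer. Their memorization and template theorems also give each sequence, or each template, its own class, so the classifier has a private row for every item. They do not say what the layers themselves can store when the output is one probability or one shared label. Other memorization results mostly bound the size of a model by the number of examples. That number does not determine the depth: we will see that some arbitrarily large datasets need only a constant number of single-head layers, while others need logarithmically many at any width.

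In this paper, we ask two questions about an arbitrary dataset: (1) how many layers are needed to fit all targets on it, and (2) how much width is needed at each depth? Our contributions are as follows:

- We answer both questions with one combinatorial condition, which can be checked by a maximum-flow computation (Theorem 5.1). No assumption is made on the dataset. With unrestricted width, the optimal depth is $\frac12\log_{m+1}\kappa+O(1)$, where $\kappa$ is the number of sequences that must share a pair of symbols.

- We derive the optimal depth for memorization, reasoning and generalization tasks (Corollary 5.3). For example, one-hop questions about any knowledge graph take constant depth, while $k$-hop questions can take depth linear in $k$. We also give datasets of size $N$ on which constantly many extra layers reduce the required width from order $\sqrt N$ to a constant (Corollary 5.4).

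- In the model of Chen and Zou, we prove the depth law for binary labels, up to a logarithmic additive term (Theorem 5.5). We then separate $L$ from $L+1$ layers for every $L\ge2$, with no restriction on width or precision (Theorem 5.6).

## 2 Related Work

**Memorization in Transformers.** Mahdavi et al. (2024) and Dana et al. (2025) prove capacity bounds for one attention layer that grow linearly with the number of heads. Kajitsuka and Sato (2025) give nearly optimal parameter counts in terms of the number of examples. Madden et al. (2024) study the fitting of arbitrary next-token probabilities and bound capacity by counting dimensions. We adopt their viewpoint. The closest lower bound to ours is due to Rajaraman et al. (2026), who reduce one attention layer to a list of scalars whose length is independent of the width, and then count sign patterns. We carry out such a reduction at all depths, localize it to pairs of symbols, and match it on every dataset.

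**The Role of Depth.** Chen et al. (2024) prove depth separations for causal transformers of bounded size and precision, and Yang et al. (2025) prove a hierarchy for a class of fixed-precision causal transformers. Levine et al. (2020) compare depth and width through the separation rank of a simplified attention model. For reasoning over stored facts, Yao et al. (2025) prove a depth lower bound assuming that attention patterns do not depend on the query entity, and Ravfogel et al. (2026) trade embedding dimension against MLP width.

**Techniques.** The expansion of a transformer into paths is due to Dong et al. (2021) and Elhage et al. (2021), who pointed out that there are exponentially many paths. Liu et al. (2026) use it to build fixed universal transformers. Our hashing by roots of unity comes from Pagh (2013), and our peeling argument from perfect hashing (Majewski et al., 1996). We count sign patterns layer by layer as in Bartlett et al. (2019).

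## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\log^+=\max\{0,\log\}$. For a statement $P$, $[P]$ is its indicator. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, unless subscripted. A *dataset* is a nonempty set $S\subseteq\mathcal X^n$, where $\mathcal X$ is a finite vocabulary and $n\ge2$.

### 3.1 Transformers

On input $X=(x_1,\dots,x_n)$, position $i$ starts with a state $\mathbf h_i\in\mathbb R^d$ that is the sum of a token embedding and a position embedding. Position $n+1$ holds a fixed `CLS` vector. Each of the $L$ layers has its own weights, with $m\ge1$ heads and $w\ge0$ MLP neurons, and computes

$$
\mathbf g_i=\mathbf h_i+\sum_{r=1}^m\sum_{j=1}^{n+1}\alpha^r_{ij}\mathbf V_r\mathbf h_j,
\qquad
\mathbf h_i'=\mathbf g_i+\sum_{s=1}^w\phi(\mathbf k_s^\top\mathbf g_i+b_s)\,\mathbf v_s .
$$

The weights $\alpha^r_{ij}$ are computed from the scores $\mathbf h_i^\top\mathbf A_r\mathbf h_j$, where $\mathbf A_r,\mathbf V_r\in\mathbb R^{d\times d}$. The output $\mathtt{TF}(X)\in\mathbb R$ is a linear function of the final `CLS` state. All embeddings and weights are arbitrary reals, and $d$ is the *width*.

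**Softmax Model:** The weights $\alpha^r_{ij}$ are the softmax over $j$ of the scores, and $\phi$ is the sigmoid, softplus, SiLU or GELU. This is our default model.

**ReLU Model:** The weight $\alpha^r_{ij}$ is the positive part of the score, and $w=0$. This is the model of Chen and Zou, with their factor $1/m$ absorbed into $\mathbf V_r$. The predicted label is $[\mathtt{TF}(X)>0]$.

**Definition 3.1.** Fix $m$ and $w$. Depth $L$ and width $d$ *fit* $S$ if, for every $y:S\to\mathbb R$ and $\varepsilon>0$, some transformer of that depth and width has $|\mathtt{TF}(X)-y(X)|<\varepsilon$ for all $X\in S$.

If the output is read as a logit, this says that the cross-entropy loss can approach its minimum for arbitrary label probabilities.

### 3.2 Routing a Dataset

The *symbols* of a sequence $X$ are its tokens, the $n$ positions and the $w$ neuron indices, regarded as three disjoint kinds. We denote this set by $\operatorname{sym}(X)$. Positions and neurons belong to every sequence, so we call them *public*. The set of ordered pairs available to $T\subseteq S$ is

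$$
\partial T=\bigcup_{X\in T}\operatorname{sym}(X)\times\operatorname{sym}(X).
$$

**Definition 3.2.** Let $K,d$ be positive integers. A *$(K,d)$-routing* of $S$ assigns to each $X\in S$ a pair $(a,b)\in\operatorname{sym}(X)^2$ and a *store*, which is either $a$ or a common *pool*, so that

1. each pair is assigned at most $K$ sequences;
2. each symbol stores at most $d$ sequences;
3. the pool stores at most $md^2$ sequences.

The *pair load* $\kappa(S)$ is the least $K$ for which condition 1 alone can be met. By Hall's theorem,

$$
\kappa(S)=\Big\lceil\max_{\emptyset\ne T\subseteq S}\frac{|T|}{|\partial T|}\Big\rceil. \tag{1}
$$

We set $\lambda(S)=\frac12\log_{m+1}\kappa(S)$.

## 4 Memorization, Reasoning, and Generalization Tasks

### 4.1 Memorization: Table Lookup Task

The target is an arbitrary function on $\mathcal X^n$, such as the log-odds of a given next token in an $n$-gram model.

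### 4.2 Reasoning: Multi-hop Question Answering Task

A knowledge graph has a finite set $E$ of entities, $R\ge2$ relations, each a map $E\to E$, and a real attribute for each entity. Entities and relations are distinct tokens. The input is $(e,r_1,\dots,r_k)$, and the target is the attribute of $r_k(\cdots r_1(e)\cdots)$. The graph is not in the prompt, and the weights may depend on it.

### 4.3 Generalization: Template Labeling Task

The *template* of a sequence records which positions hold equal tokens (Boix-Adserà et al., 2024; Chen and Zou, 2024). We assume $|\mathcal X|\ge n$, so the number of templates is the Bell number $\operatorname{Bell}(n)$. The target is an arbitrary function of the template, and it must be met on all of $\mathcal X^n$.

**Summary.** Each task is a family of targets. Its *optimal depth* is the least $L$ at which every target in the family can be approximated arbitrarily well, with $m$ and $w$ fixed and the width unrestricted.

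## 5 Main Results

### 5.1 Routing Determines What a Transformer Can Fit

**Theorem 5.1.** Let $S$ be any dataset, and let $m\ge1$ and $w\ge0$.

1. If depth $L$ and width $d$ fit $S$, then $S$ has a $\big(22(m+1)^{2L-1},\,3Ld\big)$-routing.
2. If $S$ has a $(K,d)$-routing, then $S$ is fit by depth at most $\frac12\log_{m+1}K+13$ and width at most $Cd$.

For part 1, we show that the model sees its weights only through one table for each pair of symbols in the input. A table has $O((m+1)^{2L-1})$ entries at any width. Counting degrees of freedom then bounds every cut of a flow network. This extends the dependence argument of Chen and Zou, in which one layer is a sum of contributions of single tokens.

For part 2, every layer multiplies the number of paths by $m+1$, and one attention score joins the paths of two positions. We hash these paths into $O(d)$ coordinates. The main difficulty is that different sequences must be stored at different layers, depending on how heavily their two symbols are used. The proofs are in Appendices A and C.

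### 5.2 Pair Load Determines the Optimal Depth

**Corollary 5.2.** The least depth $L^*$ that fits $S$ at some width satisfies

$$
\lambda(S)-2\le L^*\le\lambda(S)+13 .
$$

The upper bound is attained at width $O(1+\sqrt{|S|/m})$.

Thus $13$ single-head layers fit any dataset in which each sequence has a token pair of its own, however large the dataset is. Depth is needed when many sequences recombine the same tokens.

**Corollary 5.3.** The optimal depths of the tasks in Section 4 are as follows, each up to an absolute additive constant.

| Task | Optimal depth |
|---|---|
| Table lookup | $\frac12\log^+_{m+1}\dfrac{\lvert\mathcal X\rvert^n}{(\lvert\mathcal X\rvert+n+w)^2}$ |
| $k$-hop question answering | $\frac12\log^+_{m+1}\dfrac{R^k}{R+k+w}$ |
| Template labeling | $\frac12\log^+_{m+1}\dfrac{\operatorname{Bell}(n)}{(n+w)^2}$ |

For fixed $R$ and $w$, each hop asymptotically costs $\frac12\log_{m+1}R$ layers. In the first and third tasks, once $w$ dominates the denominator, multiplying the number of neurons by $m+1$ lowers the leading term by one layer. The proofs are in Appendix D.

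### 5.3 Constantly Many Layers Can Replace Unbounded Width

Depth can still matter after it exceeds $L^*$, because it determines which parameters a sequence can reach.

**Corollary 5.4.** Let $w=0$. For all $L,m\ge1$ there are datasets of three-token sequences, of arbitrarily large size $N$ and with pair load $1$, such that

1. depth $L$ requires width at least $\sqrt N/(15L\sqrt m)$;
2. depth $L+16$ suffices at a width independent of $N$.

The proof is in Appendix D.

### 5.4 One More Layer Turns Chance into Perfect Accuracy

We now turn to classification in the ReLU model, with unrestricted width.

**Theorem 5.5.** For any dataset $S$, let $L^\pm$ be the least depth at which the ReLU model realizes every labeling $S\to\{0,1\}$. Then, with $\lambda=\lambda(S)$,

$$
\lambda-O(\log(n+\lambda))\le L^\pm\le\lambda+O(\log n).
$$

The formulas of Corollary 5.3 hold for binary targets in this model with the same error terms.

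On three-token tables the threshold can be located exactly.

**Theorem 5.6.** Fix $L\ge2$. Let $S=\mathcal A\times\mathcal B\times\mathcal C$, where the three alphabets are disjoint and have size $m^{2L+1}$. In the ReLU model:

1. Every labeling of $S$ is computed by $L+1$ layers with $m$ heads and integer weights in $[-2,2]$.
2. As $m\to\infty$, for all but an $o(1)$ fraction of labelings, every $L$-layer transformer with at most $m^{1+1/L}$ heads has accuracy at most $\frac12+o(1)$ on $S$, at any width and with any real weights.

Both theorems hold with or without a causal mask. Their proofs are in Appendix E.

## 6 Discussion

Theorem 5.1 assigns different roles to the two resources. Width supplies storage, while depth and heads determine how much of that storage a pair of symbols can address. This produces width-independent thresholds at arbitrarily large depths, already for memorization.

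The results have several limits. They concern representation rather than training, and families of targets rather than one explicit function. As in Chen and Zou, heads have full rank and there is no normalization. Except in Theorem 5.6, the constructions use large weights and high precision, and the softmax construction uses unmasked attention. Two questions remain open: removing the factor $O(L)$ between the width bounds, and proving the sharp lower bound for softmax attention when only binary labels must be matched.

## Organization of the Appendix

- A. Limitation for Multi-Layer Transformers
- B. Useful Transformer Constructions
- C. Construction for Section 5.1
- D. Proofs for Sections 5.2 and 5.3
- E. Proofs for Section 5.4

## A Limitation for Multi-Layer Transformers

Let $K_0=11(m+1)^{2L-1}$. The *shared weights* are the attention matrices, the `CLS` vector and the output vector. They comprise at most $4mLd^2$ numbers. The *private weights* of a token or position are its embedding, and those of neuron $s$ are its $\mathbf k_s,b_s,\mathbf v_s$ in all layers. Each symbol has at most $3Ld$ private weights.

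**Lemma A.1 (Pair tables).** In either model, one can attach to each pair $(a,b)$ of symbols a table of at most $K_0$ reals such that:

1. $\mathtt{TF}(X)$ is computed from the tables of the pairs in $\operatorname{sym}(X)^2$ by a fixed procedure, which uses arithmetic and the model's nonlinearities and does not depend on $d$;
2. the table of $(a,b)$ is a polynomial function of the shared weights and the private weights of $a$ and $b$.

*Proof.* We maintain a list $\Xi_a$ of input-independent vectors for each symbol $a$. Initially a token or position lists its embedding and a neuron lists nothing. We also append the `CLS` vector to the list of position $1$.

An attention sublayer replaces each list $\Xi$ by the concatenation of $\Xi,\mathbf V_1\Xi,\dots,\mathbf V_m\Xi$. An MLP sublayer appends $\mathbf v_s$ to the list of neuron $s$. Through layer $\ell$, every list has length at most $2(m+1)^\ell$.

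By induction, the state of position $i$ has the form $\sum_{a\in\operatorname{sym}(X)}\sum_{\xi\in\Xi_a}c_{i,\xi}\,\xi$. The initial coefficients are $0$ or $1$. Old coefficients never change, and the new ones are

$$
c_{i,\mathbf V_r\xi}=\sum_j\alpha^r_{ij}c_{j,\xi},
\qquad
c_{i,\mathbf v_s}=\phi\Big(b_s+\sum_\xi c_{i,\xi}\,\mathbf k_s^\top\xi\Big).
$$

The scores are $\sum_{\xi,\xi'}c_{i,\xi}c_{j,\xi'}\,\xi^\top\mathbf A_r\xi'$.

For each layer, with $\xi\in\Xi_a$ and $\xi'\in\Xi_b$, put $\xi^\top\mathbf A_r\xi'$ in the table of $(a,b)$, put $\mathbf k_s^\top\xi$ in the table of $(a,s)$, and put $b_s$ in the table of $(s,s)$. Put the values of the output functional on the final list $\Xi_a$ in the table of $(a,a)$. Both properties follow. The size of a table is at most

$$
\sum_{\ell=1}^L\big(4m(m+1)^{2\ell-2}+2(m+1)^\ell+1\big)+2(m+1)^L
\le4(m+1)^{2L-1}+7(m+1)^L\le K_0 .\qquad\square
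$$

**Proposition A.2.** If depth $L$ and width $d$ fit $S$, then for every $T\subseteq S$ and every set $H$ of symbols,

$$
|T|\le K_0|\partial T|,
\qquad
|T|\le K_0|\partial T\setminus H^2|+3Ld|H|+4mLd^2. \tag{2}
$$

*Proof.* The exponential and the Gaussian distribution function are definable in an o-minimal expansion of the real field (Speissegger, 1999). In such a structure, the image of a definable map $\mathbb R^W\to\mathbb R^N$ has dimension at most $W$, and so does its closure (van den Dries, 1998, Chapter 4). A dense image therefore requires $N\le W$.

By Lemma A.1, all output vectors on $T$ lie in the image of a definable map whose variables are the table entries of $\partial T$. This gives the first bound. For the second, keep the tables of $\partial T\setminus H^2$ as free variables, and express the other tables through the shared weights and the private weights of $H$. $\square$

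**Proof of Theorem 5.1, part 1.** Form a network with four kinds of vertices:

- sequences, of capacity $1$;
- pairs, of capacity $2K_0$;
- symbols, of capacity $3Ld$;
- the pool, of capacity $m(3Ld)^2$.

The source points to all sequences, and $X$ points to the pairs in $\operatorname{sym}(X)^2$. The pair $(a,b)$ points to $a$ and to the pool. Symbols and the pool point to the sink. An integral flow of value $|S|$ is the required routing. By the max-flow min-cut theorem, it suffices to show that every vertex cut has capacity at least $|S|$.

Given a cut, let $T$ be the set of sequences outside it and $H$ the set of symbols in it. If the pool is not in the cut, the cut contains all of $\partial T$. Its capacity is then at least $|S\setminus T|+2K_0|\partial T|\ge|S|$.

If the pool is in the cut, the cut contains every $(a,b)\in\partial T$ with $a\notin H$. Since $\partial T$ is symmetric, there are at least $\frac12|\partial T\setminus H^2|$ such pairs. The second bound in (2) again gives capacity at least $|S|$. $\square$

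## B Useful Transformer Constructions

We call an idealized sublayer *attainable* if it is a limit of genuine sublayers on the finitely many inputs that it receives from $S$. A stack of attainable sublayers is a limit of genuine transformers on $S$. To see this, approximate the last sublayer first. The approximation is continuous, so the preceding sublayer can be approximated closely enough, and so on backwards.

We reserve two coordinates for the flags $\iota_i=[i\le n]$ and $\chi_i=[i=n+1]$. Positions $i\le n$ also store $\cos(2\pi i/n)$ and $\sin(2\pi i/n)$. Until the last layer, the `CLS` state will be zero apart from $\chi$. We use it as an attention sink, which is a standard way to remove the softmax denominator.

**Lemma B.1 (Exponential attention).** Suppose $\mathbf A\mathbf h_{n+1}=\mathbf V\mathbf h_{n+1}=0$. A head that adds

$$
\sum_{j\in J(i)}\exp(\mathbf h_i^\top\mathbf A\mathbf h_j)\,\mathbf V\mathbf h_j
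$$

to position $i$ is attainable for each of the following patterns, where unspecified sets are empty:

- *all:* $J(i)=[n]$ for $i\le n$;
- *shift $\sigma$:* $J(i)=\{j\in[n]:j\equiv i+\sigma\pmod n\}$ for $i\le n$;
- *collect:* $J(n+1)=[n]$.

*Proof.* For the three patterns, respectively, define

$$
\Pi_{ij}=\chi_i\iota_j,\qquad
\Pi_{ij}=(\iota_i+\chi_i)\iota_j-[i,j\le n]\cos\tfrac{2\pi(j-i-\sigma)}n,\qquad
\Pi_{ij}=\iota_i\iota_j .
$$

Each is bilinear in the reserved coordinates and is zero for $j=n+1$. For $j\le n$ it is nonnegative, and zero exactly on $J(i)$. Use the score $\mathbf h_i^\top\mathbf A\mathbf h_j-B\Pi_{ij}+B(\iota_i+\chi_i)\chi_j$ and the value matrix $e^B\mathbf V$. The softmax denominator is $e^B(1+o(1))$ as $B\to\infty$, which gives the claim. $\square$

**Lemma B.2 (Exponential neuron).** Let $z$ be a linear function of the state. A neuron whose activation is $e^z$ at positions $i\le n$ and $0$ at `CLS` is attainable.

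*Proof.* For the sigmoid, softplus and SiLU, $\phi(z-B)/\phi(-B)\to e^z$ as $B\to\infty$. For GELU, $\phi(y)\sim-e^{-y^2/2}/\sqrt{2\pi}$ as $y\to-\infty$, so $\phi(-B+z/B)/\phi(-B)\to e^z$. Finally, replace $z$ by $z-B'\chi_i$ and let $B'\to\infty$. $\square$

## C Construction for Section 5.1

We prove part 2 of Theorem 5.1. Fix a $(K,d)$-routing of $S$, and set

$$
p=128d,\qquad D=\big\lceil\tfrac12\log_{m+1}(128mK)\big\rceil,\qquad Q=(m+1)^{2D}\ge128mK .
$$

A *path* is a string $\pi\in\{0,\dots,m\}^{2D}$. The letter $0$ will stand for the residual connection. We first build a family of linear forms indexed by pairs and paths, and then a transformer that evaluates combinations of them.

### C.1 A Chain of Matrices with Large Rank

Let $\mu(\gamma)=(1,\gamma,\dots,\gamma^{p-1})^\top$. Introduce scalars $\gamma_a,\gamma'_a$ for each symbol $a$, and $\gamma_{s,r}$ for $s\in[2D]$ and $r\in[m]$. Introduce also unknown vectors $\theta_a,\theta'_a\in\mathbb R^p$ and matrices $\Theta_{s,r}\in\mathbb R^{p\times p}$, collectively denoted $\theta$. Set $\gamma_{s,0}=1$ and $\Theta_{s,0}=0$, and define

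$$
\mathbf l_a=\begin{pmatrix}\mu(\gamma_a)\\ \theta_a\end{pmatrix},\qquad
\mathbf r_b=\begin{pmatrix}\theta'_b\\ \mu(\gamma'_b)\end{pmatrix},\qquad
\mathbf M_{s,r}=\begin{pmatrix}\operatorname{diag}\mu(\gamma_{s,r})&0\\ \Theta_{s,r}&\operatorname{diag}\mu(\gamma_{s,r})\end{pmatrix}.
$$

Thus $\mathbf M_{s,0}=\mathbf I$. Write $\gamma_\pi=\prod_t\gamma_{t,\pi_t}$, and let $\gamma_{\pi,<s}$ and $\gamma_{\pi,>s}$ be the products over $t<s$ and $t>s$. Multiplying the triangular matrices gives

$$
\begin{aligned}
\mathbf r_b^\top\mathbf M_{2D,\pi_{2D}}\cdots\mathbf M_{1,\pi_1}\mathbf l_a
={}&\theta_a^\top\mu(\gamma'_b\gamma_\pi)+{\theta'_b}^\top\mu(\gamma_a\gamma_\pi)\\
&+\sum_{s:\,\pi_s\ne0}\mu(\gamma'_b\gamma_{\pi,>s})^\top\,\Theta_{s,\pi_s}\,\mu(\gamma_a\gamma_{\pi,<s}).
\end{aligned}\tag{3}
$$

This is linear in $\theta$. We write it as $\langle\theta,\omega(a,b,\pi)\rangle$.

**Lemma C.1.** There are real values of the scalars $\gamma$ such that, for every $T\subseteq S$, the vectors $\omega(a,b,\pi)$ with $(a,b)\in\partial T$ and $\pi$ arbitrary have rank at least $|T|$.

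*Proof.* It suffices to find complex values for each nonempty $T$ separately. Then each $T$ has a $|T|\times|T|$ minor that is a nonzero polynomial in $\gamma$, and some real point avoids the zero sets of these finitely many polynomials.

*Light sequences.* Split $T$ into the sequences stored at symbols and those stored in the pool. Let $T'$ be the larger part. Let $N_a$ and $N'_b$ count the sequences of $T'$ whose assigned pair has first symbol $a$ and second symbol $b$, respectively. Call a sequence of $T'$ with pair $(a,b)$ *light* if

$$
N_a\le d\qquad\text{or}\qquad N_aN'_b\le2Kmd^2 .
$$

If $T'$ is stored at symbols, all its sequences are light. If it is stored in the pool, then $|T'|\le md^2$. Since each pair is used at most $K$ times, the sum of $N_aN'_b$ over the sequences of $T'$ is at most

$$
K\sum_{a,b}N_aN'_b=K|T'|^2\le Kmd^2|T'| .
$$

By Markov's inequality, at least half of $T'$ is light. In either case there are at least $|T|/4$ light sequences.

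*A random specialization.* Give each sequence of $T'$ sixteen *tickets*. A ticket consists of the sequence's assigned pair and an independent uniform path. Independently, let all the scalars $\gamma$, except the fixed $\gamma_{s,0}$, be independent uniform $p$-th roots of unity.

The vectors $\mu(\zeta)$ with $\zeta^p=1$ form a basis of $\mathbb C^p$. In this basis and its tensor square, the vector $\omega$ of a ticket has a single $1$ in each block of $\theta$ appearing in (3), and zeros elsewhere. Call a ticket *good* if it has a $1$ in a coordinate where all other tickets have $0$. The vectors of good tickets are linearly independent.

We claim that each ticket $(a,b,\pi)$ of a light sequence is good with probability at least $1/4$. Given $\pi$, the probability that another ticket has the same triple is at most $16K/Q\le1/8$. Also, products of two distinct sets of our random roots agree with probability $1/p$, since their ratio contains some root with exponent $\pm1$.

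*Case 1: $N_a\le d$.* At most $16d$ tickets meet the block $\theta_a$. Each one with a different triple shares our coordinate in that block with probability $1/p$. The failure probability is at most $1/8+16d/p=1/4$.

*Case 2: $N'_b\le d$.* The same argument applies to the block $\theta'_b$.

*Case 3: $N_a>d$ and $N'_b>d$.* Let $s\ge1$ be least with $(m+1)^s\ge N_a/d$. Since the sequence is light,

$$
\frac{N_a}{(m+1)^s}\le d,
\qquad
\frac{N'_b}{(m+1)^{2D-s+1}}<\frac{N_aN'_b}{dQ}\le d. \tag{4}
$$

As $N'_b>d$, the second inequality implies $s\le2D$. With probability at least $1/2$ we have $\pi_s\ne0$. Condition on such a $\pi$, and consider the block $\Theta_{s,\pi_s}$. Only tickets with the same $s$-th letter meet this block. Apart from identical triples, they are of three kinds.

- Some share $a$ and $\pi_1,\dots,\pi_s$ with our ticket. By (4), their expected number is at most $16d$. Each shares our coordinate with probability $1/p$.
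- Some share $b$ and $\pi_s,\dots,\pi_{2D}$. The same bounds hold.
- The rest differ on both sides of $s$. Their expected number is at most $16md^2/(m+1)\le16d^2$, because this case occurs only when $T'$ is stored in the pool. Each shares our coordinate with probability $1/p^2$, since the two sides involve disjoint sets of roots.

The conditional failure probability is at most $1/8+32d/p+16d^2/p^2<1/2$. This proves the claim.

The expected number of good tickets is therefore at least $16\cdot(|T|/4)\cdot(1/4)=|T|$, and some outcome has the required rank. $\square$

Rado's theorem (1942) states that finitely many finite sets of vectors have linearly independent representatives, one from each set, if the union of any $k$ of them has rank at least $k$. Fix $\gamma$ as in Lemma C.1. We obtain for each $X\in S$ a vector

$$
\omega_X=\omega(a,b,\pi)\quad\text{with }(a,b)\in\operatorname{sym}(X)^2,
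$$

such that the vectors $\omega_X$ are linearly independent.

### C.2 The Transformer

Identify $\mathcal X$ with $[\,|\mathcal X|\,]$. For a parameter $\tau>0$, define

$$
t(X)=\sum_{j=1}^n(|\mathcal X|+1)^jx_j,\qquad u_X=\exp\big(\tau e^{t(X)}\big).
$$

The numbers $t(X)$ are distinct positive integers. We use $G=w+mD+5$ *names*, numbered $0,\dots,G-1$. There are $4+w$ loading names, one name $(k,r)$ for each $k\in[D]$ and $r\in[m]$, and one name $*$. For a position $i\in[n]$ and a name $g$, put

$$
U_{i,g}=u_X^{\,3^{iG+g}} .
$$

By uniqueness of ternary expansions, distinct monomials in the $U_{i,g}$ with all exponents at most $2$ are distinct powers of $u_X$. We also set $U_{i,(k,0)}=1$.

Each state has a *working block* in $\mathbb R^{2p}\times\mathbb R^{2p}$, initially zero. The embedding of a token $a$ contains $(\mathbf l_a,\mathbf r_a)$ in a second block, and position embeddings contain the corresponding vectors in a third block. All heads and neurons below are those of Appendix B. Unused ones have zero output.

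**Layers 1 and 2 (hashing).** The embeddings supply a coordinate $\log x_j+j\log(|\mathcal X|+1)$ at position $j$. Use it as the score, with pattern *all* and value $1$, to write $t(X)$ at every position $i\le n$. Next use *shift $0$* with score $t(X)+\log(\tau3^{iG})$, whose second term comes from the position embedding. This writes $t_i=\tau3^{iG}e^{t(X)}$. Now $U_{i,g}=\exp(3^gt_i)$ is available as an attention weight or as a neuron activation.

**MLP 2 and layers 3 to 6 (loading).** Neuron $s$ adds $U_{i,g}(\mathbf l_s,\mathbf r_s)$ to the working block, where $g$ is its loading name. The next four layers use *shift $0$* and *shift $1$* to add the token vectors and position vectors of positions $i$ and $i+1\pmod n$. Each is weighted by $U_{i,g}$ for its own loading name $g$. The working block at $i$ is now

$$
\sum_{g\text{ loading}}U_{i,g}\,\big(\mathbf l_{a(i,g)},\mathbf r_{a(i,g)}\big),
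$$

where $a(i,g)$ is the symbol loaded under name $g$. Every symbol of $X$ is loaded at two or more distinct positions.

**Layers 7 to $D+6$ (branching).** In the $k$-th of these layers, head $r$ uses *shift $0$* and weight $U_{i,(k,r)}$. Its value matrix acts by $\mathbf M_{k,r}$ on the first half of the working block and by $\mathbf M_{2D+1-k,r}^\top$ on the second half. The residual connection supplies the term $r=0$.

Let $z_{ij}$ be the inner product of the resulting first half at $i$ and second half at $j$. By (3),

$$
z_{ij}=\sum_{g,g',\pi}U_{i,g}U_{j,g'}\prod_{k=1}^DU_{i,(k,\pi_k)}U_{j,(k,\pi_{2D+1-k})}\;
\big\langle\theta,\omega(a(i,g),a(j,g'),\pi)\big\rangle. \tag{5}
$$

**Layers $D+7$ and $D+8$ (reading).** Use pattern *all* with score $\delta z_{ij}$ and value $1$ to write $y_i=\sum_{j\le n}e^{\delta z_{ij}}$. Then use *collect*, giving position $i$ the weight $U_{i,*}$ and the value $(y_i-n\iota_i)/\delta$. As $\delta\to0$, the output tends to

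$$
f_\theta(X)=\sum_{i,j\le n}U_{i,*}\,z_{ij}. \tag{6}
$$

The depth is $D+8\le\frac12\log_{m+1}K+13$, because $\log_{m+1}(128m)\le7$. The width is $12p+O(1)=O(d)$.

### C.3 Fitting the Targets

By (5) and (6), $f_\theta(X)=\langle\theta,\mathbf P_X(u_X)\rangle$ for a vector-valued polynomial $\mathbf P_X$ that depends on neither $\theta$ nor $\tau$.

Consider a term with $i\ne j$. Its monomial in the $U$'s determines $i$ through $U_{i,*}$, then $j$ through the other loading factor, and then $g,g'$ and $\pi$. No other term has this monomial, including the terms with $i=j$. Any two symbols of $X$, equal or not, can be found at two different positions. Hence $\omega_X$ is one of the coefficients of $\mathbf P_X$.

Treat the $u_X$ as independent indeterminates, and form the matrix with rows $\mathbf P_X(u_X)$. Choose $|S|$ columns on which the vectors $\omega_X$ have a nonzero determinant. By multilinearity, that determinant is a coefficient of the corresponding minor, so the minor is a nonzero polynomial.

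Now substitute $u_X=\exp(\tau e^{t(X)})$. Since $e$ is transcendental, the numbers $e^{t(X)}$ are linearly independent over $\mathbb Q$. Distinct monomials therefore become exponentials in $\tau$ with distinct rates, and the minor is nonzero for some $\tau>0$. For this $\tau$, the linear map $\theta\mapsto(f_\theta(X))_{X\in S}$ is onto $\mathbb R^S$. Each $f_\theta$ is a limit of genuine transformers on $S$, which proves part 2 of Theorem 5.1. $\square$

## D Proofs for Sections 5.2 and 5.3

### D.1 Proof of Corollary 5.2

Part 1 of Theorem 5.1 gives $\kappa\le22(m+1)^{2L^*-1}$, so $L^*\ge\lambda+\frac12-\frac12\log_222>\lambda-2$. For the upper bound, store every sequence in the pool, with $d=\lceil\sqrt{|S|/m}\rceil$, and apply part 2. $\square$

### D.2 Proof of Corollary 5.3

By Corollary 5.2, it suffices to estimate pair loads within absolute constant factors.

*Tables.* Let $v=|\mathcal X|$. Equation (1) gives $\kappa\ge v^n/(v+n+w)^2$. We may assign $X$ to $(x_1,x_2)$, or spread the sequences evenly over the pairs of public symbols. Hence $\kappa\le\lceil v^n/\max\{v,n+w\}^2\rceil$.

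*Multi-hop questions.* Here $n=k+1$. We may assign a query to $(e,r_1)$, or spread the queries about $e$ evenly over the pairs $(e,a)$ with $a$ public. Thus $\kappa\le\lceil R^k/\max\{R,n+w\}\rceil$ for every graph.

Conversely, let $M=R+n+w$. Take $M$ disjoint complete $R$-ary trees of depth $k$, with every relation fixing the leaves. The attributes of the leaves give arbitrary targets on the $MR^k$ queries that start at roots. These queries use $2M$ symbols, so their pair load is at least $R^k/(4M)$.

*Templates.* Rename each token by the position of its first occurrence. This maps $\mathcal X^n$ onto a set $S_0\subseteq[n]^n$ with one sequence for each template. As for tables,

$$
\frac{\operatorname{Bell}(n)}{(2n+w)^2}\le\kappa(S_0)\le\Big\lceil\frac{\operatorname{Bell}(n)}{(n+w)^2}\Big\rceil .
$$

Restricting to $S_0$ gives the lower bound. For the upper bound, the renaming is attainable in one extra layer. Use one-hot tokens, with a separate token for `CLS`, and the score $B\big((n+1)[x_i=x_j]-j\big)$. As $B\to\infty$, position $i$ attends only to the first occurrence $j$ of its token. Let the value at $j\le n$ be the embedding of token $j$ in the transformer for $S_0$, and let the value at `CLS` be zero. $\square$

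### D.3 Proof of Corollary 5.4

Let $K=22(m+1)^{2L-1}$ and $q=10K$. Take disjoint alphabets $\mathcal B,\mathcal C$ of size $v\ge q^2$, with $q\mid v$. Cut $\mathcal B\times\mathcal C$ into $q\times q$ squares, and give each square a new token. Let $S$ consist of the sequences $(a,b,c)$ in which $a$ names the square containing $(b,c)$. Then $N=v^2$, and the pairs $(b,c)$ show that $\kappa(S)=1$.

Assigning $(a,b,c)$ to $(a,b)$ and storing it at $a$ is a $(q,q^2)$-routing. Theorem 5.1 gives width $Cq^2$ and depth at most $\lfloor\frac12\log_{m+1}q+13\rfloor\le L+16$.

Now suppose that depth $L$ and width $d$ fit $S$, and take a $(K,d')$-routing with $d'=3Ld$. The number of pairs of $\partial S$ outside $(\mathcal B\times\mathcal C)\cup(\mathcal C\times\mathcal B)$ is at most

$$
(4q+8)v^2/q^2+14v+9\le5v^2/q .
$$

These pairs carry at most $N/2$ sequences. The other sequences are stored in $\mathcal B\cup\mathcal C$ or in the pool, so $2vd'+md'^2\ge v^2/2$. This forces $d'\ge v/(5\sqrt m)$. $\square$

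## E Proofs for Section 5.4

The constructions in this section use one-hot tokens and positions. Any function of $(i,j)$, of $(i,x_j)$ or of $(x_i,j)$ is then a valid score. We switch off unwanted pairs $(i,j)$ by subtracting a large positional score, as in the constrained attention of Chen and Zou. All active pairs will have $j\le i$. The lower bounds are unaffected by a mask.

### E.1 Counting Labelings

**Lemma E.1.** Let $N=|T|$, and let $W$ be an integer with $K_0|\partial T|\le W\le N$. At depth $L$, over all widths, the ReLU model realizes at most $2^\Lambda$ labelings of $T$, where

$$
\Lambda=CLW\big(L+\log_2(2mnN/W)\big).
$$

*Proof.* We use Lemma 17 of Bartlett et al. (2019): $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $2(2eM\Delta/W)^W$ patterns of positivity.

Take the table entries of Lemma A.1 as variables. Once it is fixed which scores in the first $\ell$ layers are positive on $T$, the coefficients $c_{i,\xi}$ after layer $\ell$ are fixed polynomials. Their degrees satisfy $\delta_0=0$ and $\delta_\ell\le3\delta_{\ell-1}+1$. Hence the next scores, or the outputs, have degree at most $3^L$.

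Apply the cited bound successively to the $L$ layers and the output, with $M=m(n+1)^2N$ and $\Delta=3^L$. Multiplying the $L+1$ bounds proves the lemma. $\square$

### E.2 Proof of Theorem 5.5

*Lower bound.* Suppose depth $L$ realizes all labelings. For nonempty $T\subseteq S$, put $q=|T|/(K_0|\partial T|)$. If $q\ge1$, Lemma E.1 gives $q\le CL(L+\log_2(2mnq))$, and hence $q=O(L^2mn)$. By (1), $\kappa=O\big(L^2n(m+1)^{2L}\big)$. Thus $\lambda\le L+O(\log(nL))$. This proves the bound when $L\le\lambda$, and it is trivial otherwise.

*Upper bound.* Choose distinct primes $p_{j,x}$ for $j\in[n]$ and $x\in\mathcal X$. Then $u(X)=\prod_jp_{j,x_j}$ is positive and injective. Choose reals $c_1,\dots,c_{2m}$ that are linearly independent over $\mathbb Q$. We call positions $n$ and $n+1$ the *hubs*.

First we compute $u^{c_r}$ at hub $n$ and $u^{c_{m+r}}$ at hub $n+1$, for all $r\in[m]$. If every position $i$ holds a positive number $z_i$, one head can write $z_iz_{\max\{1,i-2^k\}}$ into a fresh coordinate, using the first factor as score and the second as value. Repeat this for $k=0,\dots,\lceil\log_2(n+1)\rceil-1$. A hub $i$ then holds $\prod_{j\le i}z_j^{\nu_j}$, where the $z_j$ are the initial values and the $\nu_j$ are fixed positive integers.

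One preliminary layer sets $z_j=p_{j,x_j}^{c/\nu_j}$ and $z_{n+1}=1$, so that this product is $u^c$. The $m$ heads handle $m$ exponents at once. Treating the two hubs in turn takes $O(\log n)$ layers. One more layer writes at both hubs the sum $\beta(X)$ of the first $n$ token and position one-hot vectors. Its coordinate $\beta_a$ is nonzero exactly when $a\in\operatorname{sym}(X)$.

Next come $D=\lceil\frac12\log_{m+1}(4n^2\kappa)\rceil$ layers, indexed by $k=0,\dots,D-1$. In head $r$, hub $n$ attends to itself with weight $u^{2^kc_r}$, and hub $n+1$ with weight $u^{2^kc_{m+r}}$. The head copies all multiples of $\beta$ built so far into fresh coordinates. It also records its weight, whose square is the next layer's score.

Each hub ends with $(m+1)^D$ vectors of the form $u^e\beta$. By the choice of the $c_r$, the $(m+1)^{2D}$ sums $e+e'$ of one exponent from each hub are distinct.

In the last layer, `CLS` attends to position $n$ with value $1$. Its score is an arbitrary bilinear form in these vectors plus a large constant, which the output subtracts. We can thus compute

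$$
\sum_{a,b}\beta_a(X)\beta_b(X)\,P_{ab}(u(X)), \tag{7}
$$

where each $P_{ab}$ is any linear combination of the powers $u^{e+e'}$. By Descartes' rule of signs, a nonzero combination of $k$ distinct real powers has at most $k-1$ positive zeros. Therefore $P_{ab}$ can interpolate arbitrary values at up to $4n^2\kappa$ positive points.

It remains to choose the $P_{ab}$. A sequence contains at most $4n^2$ pairs. By (1) and averaging, every nonempty $T\subseteq S$ has a pair contained in at least one and at most $4n^2\kappa$ of its sequences. Starting from $S$, repeatedly choose such a pair and remove the sequences that contain it.

This partitions $S$ into groups, and no group contains the pair chosen for an earlier group. Set $P_{ab}=0$ for unchosen pairs. Process the groups in reverse order, choosing each group's $P_{ab}$ so that (7) equals $\pm1$ on that group according to the labels. Groups already processed are unaffected. The total depth is $\lambda+O(\log n)$.

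*The three tasks.* The pair-load estimates of Appendix D.2 apply unchanged. For templates, the renaming takes two layers. The first uses the score $[x_i=x_j]-[j\ge i]$ to count the earlier occurrences $k_i$ of $x_i$. The second uses the score $[x_i=x_j]-k_j$ to copy the position of the first occurrence. $\square$

### E.3 Proof of Theorem 5.6

*Part 1.* Write the input as $(a,b,c)$, and identify $c$ with its digits $(c_1,\dots,c_{2L+1})\in[m]^{2L+1}$. Digit indicators are zero on tokens outside $\mathcal C$. Position $4$ is `CLS`, and $\mathbf e$ denotes a one-hot vector.

In layer 1, head $r$ has score $[c_1=r][j=1]+[c_2=r][j=2]$, with digits read from the query token. It copies the key token into the $r$-th of $m$ fresh blocks. Position $3$ obtains

$$
\mathbf z=\mathbf e_a\otimes\mathbf e_{c_1}+\mathbf e_b\otimes\mathbf e_{c_2}.
$$

In layer 2, head $r$ has score $[i=3][c_3=r]+[i=4][c_4=r]$, with digits read from the key token. It copies $\mathbf z$ into the $r$-th of $m$ fresh blocks, and $\mathbf e_c$ into a fresh block common to all heads. Exactly one head is active at each of positions $3$ and $4$, so both now hold $\mathbf e_c$.

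In layer $\ell=3,\dots,L$, head $r$ has score $[i=3][c_{2\ell-1}=r]+[i=4][c_{2\ell}=r]-[i\ne j]$, with digits read from the key's copy of $\mathbf e_c$. It copies the newest tensor into the $r$-th of $m$ fresh blocks. Positions $3$ and $4$ end with

$$
\mathbf z\otimes\mathbf e_{c_3}\otimes\mathbf e_{c_5}\otimes\cdots\otimes\mathbf e_{c_{2L-1}}
\qquad\text{and}\qquad
\mathbf z\otimes\mathbf e_{c_4}\otimes\mathbf e_{c_6}\otimes\cdots\otimes\mathbf e_{c_{2L}} .
$$

The $\mathcal A$-part of the first and the $\mathcal B$-part of the second are one-hot vectors that together specify $(a,b,c_1,\dots,c_{2L})$. For any labeling $y$, head $r$ of layer $L+1$ can therefore give the pair $(i,j)=(4,3)$ the score

$$
y\big(a,b,(c_1,\dots,c_{2L},r)\big)+[c_{2L+1}=r]-1 .
$$

Subtracting a further $1$ switches off all other pairs. With value $1$, the heads sum to $y(a,b,c)$. All weights are integers in $[-2,2]$.

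*Part 2.* Let $v=m^{2L+1}$, so that $N=v^3$ and $|\partial S|\le(3v+3)^2$. Apply Lemma E.1 with $m'=\lfloor m^{1+1/L}\rfloor$ heads and $W=11(m'+1)^{2L-1}(3v+3)^2$. Since $(2L-1)(1+1/L)=2L+1-1/L$,

$$
W/N=\Theta_L(m^{-1/L}),\qquad\Lambda/N=O_L(m^{-1/L}\log m)=o(1).
$$

By Hoeffding's inequality, a fixed classifier agrees with a uniformly random labeling on at least a $\frac12+\sqrt{\Lambda/N}$ fraction of $S$ with probability at most $e^{-2\Lambda}$. A union bound over the at most $2^\Lambda$ realizable classifiers gives failure probability at most $e^{-\Lambda}=o(1)$. $\square$
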